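# Optimal Encoding Length and Limits of Learning for Spectral Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan and Ma showed that if data in $\mathbb R^d$ admits a regular spectral autoencoder of length $k$ and accuracy $\varepsilon$, then an efficient learner can encode it with $O(k^4)$ numbers. We determine the optimal length. It is $\Theta(\sqrt k)$ bits for target errors above $\sqrt\varepsilon$, $\Theta(k)$ bits between $\varepsilon$ and $\sqrt\varepsilon$, and $\Theta(d)$ bits below $\varepsilon$. For autoencoders of degree $s$, the optimal length passes through all of $k,k^{1/2},\dots,k^{1/s}$. The upper bounds are attained in polynomial time, and the lower bounds are unconditional. Assuming pseudorandom functions in $\mathrm{NC}^1$, we also show that regularity cannot be dropped: efficient learners need $d^{1-\gamma}$ bits, for every $\gamma>0$, on data that autoencoders of length $\omega(1)$ reconstruct arbitrarily well.

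## 1 Introduction

In the framework of Hazan and Ma [HM16], to learn from unlabelled data is to find a short code from which new examples can be reconstructed. No generative model is assumed. The learner competes with a class of encoding and decoding pairs, and may be improper, meaning that its output need not belong to the class.

One of their two main examples is the class of *spectral autoencoders*. These encode a unit vector $x$ by $k$ linear functions of $x\otimes x$, and decode by taking the top singular vector of a matrix that depends linearly on the code. A distribution is *regular* if this matrix is within $\varepsilon$ of $xx^\top$, and the linear map that produces it has norm at most a constant $\tau$. For regular distributions, Hazan and Ma obtain error $O(\varepsilon+\delta)$ with $O(\tau^4k^4/\delta^4)$ real numbers. They define the class for every tensor degree, analyze degree two, and leave open the case of arbitrary distributions.

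One might expect the best possible length to be $k$. It is in fact often much smaller. A sphere in $\mathbb R^n$ already uses $k\approx n^2/2$ quadratic features, so the $k$ features need not represent $k$ degrees of freedom. We show that this saving is available on every regular distribution, and find the error level at which it disappears.

**Main results.**

1. We determine the optimal encoding length for regular distributions. For a fixed target error $\Delta$ it is as follows.

   | Target error | Optimal length in bits |
   |---|---|
   | $\sqrt\varepsilon<\Delta<1$ | $\Theta(\sqrt k)$ |
   | $\varepsilon<\Delta<\sqrt\varepsilon$ | $\Theta(k)$ |
   | $0<\Delta<\varepsilon$ | $\Theta(d)$ |

   The upper bounds are achieved by polynomial-time learners. The lower bounds hold for all codes, even when the distribution is known.

2. We extend this to every degree $s$. The optimal length drops to $\Theta(k^{1/j})$ at error about $\varepsilon^{1/j}$, for each $j\le s$. The learner never solves a tensor eigenvector problem. In particular, $k$ components of degree-$s$ kernel PCA with residual $\varepsilon$ can be replaced by $O(k^{1/s})$ bits, at any fixed error above $\varepsilon^{1/s}$.

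3. Under a standard cryptographic assumption, we show that spectral autoencoders cannot be learned on arbitrary distributions, even improperly. Even on regular distributions, efficient learners with short codes cannot guarantee error below $\varepsilon$ when the best error in the class is arbitrarily small.

**Structure of this paper.** Section 2 gives the definitions. Section 3 states the bounds for regular distributions and describes the encoder, and Section 4 states the hardness result. Sections 5 and 6 contain the analysis.

### 1.1 Previous work

The closest result is [HM16, Theorem 3.2]. We know of no published improvement of it, and of no published lower bound for the class. Worst-case dictionary learning, the other example in [HM16], was studied further by Bhaskara and Tai [BT19]. A different family of kernel-based autoencoders appears in [LCD19].

The exponent $1/s$ has precedents for data lying exactly on a variety. Green's theorem [Gre89] controls how a Hilbert function drops under a generic hyperplane section. Ongie, Willett, Nowak and Balzano [OWNB17] reach the same exponent by counting degrees of freedom in matrix completion on varieties. Our data is arbitrary, and its lift is close to a subspace only in spectral norm. The intermediate exponents come from this approximation error.

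Our encoder uses the one-bit estimator of Plan and Vershynin [PV13], and is trained by online gradient descent [Zin03]. Contracting a tensor with a correlated vector is familiar from tensor decomposition [MSS16], and is similar in spirit to the reweighting in [BKS17].

The hardness proof follows the cryptographic approach of Kearns and Valiant [KV94], and uses the incompressibility of pseudorandom strings [Yao82]. See [CLL22] for related hardness of learning generative models. We combine Barrington's theorem [Bar89] with Kitaev's history state [KSV02], weighted towards its last step as in [BC18].

## 2 The formal setting

Examples are unit vectors drawn from a distribution $\mathcal D$ on $\mathbb R^d$. A *code of length $b$* is a pair of maps $h:S^{d-1}\to\{0,1\}^b$ and $g:\{0,1\}^b\to\mathbb R^d$. Its *error* is $\mathbb E\|x-g(h(x))\|$. The error of a learner is also averaged over its sample and its coins. Repetition and validation turn such a bound into one that holds with high confidence, up to an arbitrarily small additive term.

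Singular vectors are defined only up to sign. We therefore measure the error of spectral autoencoders, and prove all lower bounds, with the smaller loss $\min_\pm\|x\pm g(h(x))\|$. By Jensen's inequality, the lower bounds also apply to root mean squared error.

**Definition 2.1** ([HM16]). A *spectral autoencoder* of degree $s$ and length $k$ is a pair
$$h(x)=Ax^{\otimes s}\in\mathbb R^k,\qquad g(y)=v_{\max}(By),$$
where $A$ and $B$ are linear. For $s=2$, $v_{\max}$ is the top right singular vector of a $d\times d$ matrix. For larger $s$, it is the maximizer of the associated form on the unit ball.

The injective norm of a tensor is $\|Z\|_{\rm inj}=\max\langle Z,u_1\otimes\dots\otimes u_s\rangle$, over unit vectors $u_i$. For matrices it is the spectral norm.

**Definition 2.2.** Let $\tau\ge1$. A distribution is *$(k,\varepsilon,\tau)$-regular of degree $s$* if some linear map $R$ on $(\mathbb R^d)^{\otimes s}$, of rank at most $k$ and operator norm at most $\tau$, satisfies
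$$\mathbb E\,e(x)\le\varepsilon,\qquad\text{where } e(x)=\|Rx^{\otimes s}-x^{\otimes s}\|_{\rm inj}.$$

Definition 3.2 of [HM16] is the case $s=2$ and $R=BA$, with the stronger requirement that $e(x)\le\varepsilon$ almost surely. The distributions in our lower bounds meet this stronger requirement. Since the injective norm is at most the Euclidean norm, kernel PCA with residual $\varepsilon$ is a special case with $\tau=1$.

**Notation.** For a tensor $Z$, we write $\|Z\|$ for its Euclidean norm and $Z[u]$ for its contraction with $u$ in the first slot. The singular values and left singular vectors of $Z$ are those of the matrix whose rows are indexed by the first slot.

We view $R$ as a tensor of order $2s$, with its output slots first. Then
$$\|R\|\le\Lambda:=\tau\sqrt k .$$
Given $j\le s$ and a tensor $W$ of order $2s$, let $W_x$ be the tensor of order $j$ obtained by contracting the last $2s-j$ slots with $x$. Definition 2.2 gives, for all unit vectors $u_1,\dots,u_j$,
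$$\|R_x\|\le\tau,\qquad \Big|\langle R_x,u_1\otimes\dots\otimes u_j\rangle-\prod_{i=1}^j\langle u_i,x\rangle\Big|\le e(x).\tag{2.1}$$

The degree $s$ is a constant throughout. Running times in upper bounds count real arithmetic, with Gaussian sampling and singular value decomposition as polynomial-time primitives.

## 3 Regular spectral autoencoders: the optimal encoding length

### 3.1 Warm up: linear PCA

Take $j=1$, so that $R_x$ is a vector and $\|R_x-x\|\le e(x)$. Let $V$ be the span of the top $m$ left singular vectors of the tensor $R$. The remaining singular values are at most $\Lambda/\sqrt m$, so
$$\operatorname{dist}(x,V)\le e(x)+\tau\sqrt{k/m}.$$
Thus regular data lies, on average, within $\varepsilon+\delta$ of a linear subspace of dimension $\lceil\tau^2k/\delta^2\rceil$. To go below $k$, we will let the subspace depend on a short message about $x$.

### 3.2 Matching upper and lower bounds

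**Theorem 3.1.** Let $1\le j\le s$ and $0<\delta<1$. There is a learner which, given $k,\tau,\delta$, has error at most $\varepsilon^{1/j}+2\delta$ on every $(k,\varepsilon,\tau)$-regular distribution of degree $s$. Its encoding length is
$$O\!\left(\Big(\frac{(\tau^2k)^{1/j}}{\delta^2}+\frac{\tau^2}{\delta^{2j}}\Big)\log\frac2\delta\right).$$
It uses $O(\tau^2k/\delta^{2j})$ examples. Learning, encoding and decoding take time $\operatorname{poly}(d,k,\tau,1/\delta)$.

**Theorem 3.2.** Let $0\le j\le s$ and $0<\varepsilon<1$, and let $1\le n<d$ satisfy $\binom{n+j}{j}\le k$. Put
$$\rho_j=\left(\varepsilon^2\Big/\binom{s}{j+1}\right)^{1/(2j+2)}\quad(j<s),\qquad \rho_s=1.$$
There is a $(k,\varepsilon,1)$-regular distribution of degree $s$ on which every code of length $b$ has error at least
$$\rho_j\left(1-\sqrt{2(b+1)/n}\right).$$
For $s=2$ and $j=0$, one may replace $\rho_0$ by $\varepsilon$ if $\tau=1/(1-\varepsilon^2)$ is allowed.

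**Corollary 3.3.** Fix $s\ge 2$, $\tau\ge4/3$, $0<\varepsilon\le1/2$ and $0<\Delta<1$. Let $k\to\infty$ with $d\ge k$. The encoding length needed for error $\Delta$, in the worst case over $(k,\varepsilon,\tau)$-regular distributions of degree $s$, is

- $\Theta(k^{1/s})$ if $\Delta>\varepsilon^{1/s}$;
- $\Theta(k^{1/j})$ if $\varepsilon^{1/j}<\Delta<\varepsilon^{1/(j+1)}/\sqrt s$, for $1\le j<s$;
- $\Theta(d)$ if $\Delta<\varepsilon/\sqrt s$.

For $s=2$ the factors $\sqrt s$ can be deleted. Polynomial-time learners attain all these lengths.

The guarantee proved in [HM16] allows a constant factor in front of $\varepsilon$. With the same allowance, the polynomial dependence on $1/\delta$ disappears.

**Theorem 3.4.** In the setting of Theorem 3.1, there is a polynomial-time learner with error at most $2\varepsilon+5\delta$ whose encoder outputs $O(\tau^2k)$ linear functions of $x$, rounded to $O(\tau^2k\log(2/\delta))$ bits in total.

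We prove this in Appendix A.

### 3.3 Encoding by contraction: overview

The hypothesis consists of a tensor $W$ of order $2s$ and some Gaussian vectors. The encoder first tries the subspace of Section 3.1, computed from $W$. It then sends $m$ bits about the residual direction. Both parties contract $W$ with the resulting estimate of that direction, and compute a new subspace from the contracted tensor.

---

**Algorithm 1: encoding and decoding by contraction**

**Given:** a tensor $W$ of order $2s$, an integer $m<d$, and independent vectors $\xi_{il}\sim N(0,I_d)$ for $i\le j$ and $l\le m$.

**Encoding.** Set $W^{(0)}=W$. For $i=1,\dots,j$:

1. Let $V_i$ be the span of the top $m$ left singular vectors of $W^{(i-1)}$, chosen by a fixed rule.
2. Let $\Delta_i=\operatorname{dist}(x,V_i)$. Choose a unit vector $u_i\perp V_i$ with $\langle u_i,x\rangle=\Delta_i$.
3. Compute the bits $b_{il}=\operatorname{sign}\langle\xi_{il},u_i\rangle$, and set
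$$\hat u_i=\frac{\sqrt{\pi/2}}{m}\sum_{l=1}^m b_{il}\xi_{il},\qquad W^{(i)}=W^{(i-1)}[\hat u_i].$$

Output the bits $b_{il}$, an index $i^\star$ minimizing $\Delta_i$, and the coordinates of the projection of $x$ onto $V_{i^\star}$, rounded to Euclidean accuracy $\delta$.

**Decoding.** Recompute $V_{i^\star}$ from the bits, and return the rounded projection.

---

By Lemma B.2, the length is $O(m\log(2/\delta))$ and the error on $x$ is at most $\min_i\Delta_i+\delta$.

**Proof overview of Theorem 3.1.** Each contraction divides the expected squared norm of the tensor by about $m$. Once $m^j$ is much larger than $k$, almost nothing remains, and it follows that $W_x$ has small correlation with $u_1\otimes\dots\otimes u_j$. By (2.1), however, the correlation of $R_x$ with this tensor is at least $\prod_i\Delta_i-e(x)$.

So if all $j$ subspaces are far from $x$, the encoder has itself produced a direction in which $W$ differs from $R$. A gradient step in that direction improves $W$. This is why the learner never needs to compute an injective norm.

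## 4 Hardness of competing with the best spectral autoencoder

In the bottom step of Corollary 3.3, the hard data is simply noisy. We next show that this step persists, for computational reasons, on data that the class reconstructs almost perfectly.

**Assumption 4.1.** There are a constant $c\ge 1$ and a polynomial-time computable family $F_K:\{0,1\}^\lambda\to\{0,1\}$, with a distribution on keys $K$, such that:

- every $F_K$ has a fan-in-two circuit of depth at most $c\log_2\lambda$;
- polynomial-size oracle circuits distinguish $F_K$ from a random function only with advantage $o(1)$.

Such families exist under the decisional Diffie–Hellman assumption, or if factoring Blum integers is hard [NR04], in each case against polynomial-size circuits.

An *efficient learner* here is a randomized $\operatorname{poly}(d)$-time algorithm that outputs Boolean circuits for $h$ and $g$. It may read examples to any polynomial precision, and the circuits may be randomized.

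**Theorem 4.2.** Suppose Assumption 4.1 holds. Fix $\rho,\gamma\in(0,1)$ and any function $k(d)\to\infty$. For every efficient learner with encoding length at most $d^{1-\gamma}$, and all large $d$, there is a distribution on $S^{d-1}$ with the following properties.

(a) It is $(1,\rho,1/(1-\rho^2))$-regular of degree two.

(b) For every $\eta\in(0,1)$, some spectral autoencoder of degree two and length $k(d)$ has error at most $\eta$ on every point of the support. On these points its matrices are positive semidefinite, with top eigenvalue $1$ and eigengap at least $\eta^2d^{-\gamma}$.

(c) The learner has error at least $\rho-o(1)$.

For $\rho$ close to $1$, the learner barely improves on the decoder that always returns zero. Hence the class is not learnable on arbitrary distributions. For $\rho=\varepsilon$, the theorem shows that the term $\varepsilon$ in the guarantee of [HM16] cannot be replaced by the error of the best hypothesis. In particular, the bias $\delta$ in their Theorem 3.2 has to be understood as coming on top of a term of order $\varepsilon$, as it does in their proof.

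**Proof overview of Theorem 4.2.** An example lists a short seed and the values of a pseudorandom function on that seed. We build a matrix whose top eigenvector records the whole computation of these values. The intermediate steps get total norm about $\eta$, and we erase them from the data. The autoencoder loses only $\eta$, while the learner sees only pseudorandom signs.

## 5 Analysis of the optimal encoding length

### 5.1 Guarantees of contraction

The estimate $\hat u_i$ may be far from $u_i$, since $m$ can be much smaller than $d$. It is nevertheless accurate when applied to a fixed tensor of moderate norm.

**Lemma 5.1.** Let $u$ be a unit vector, and form $\hat u$ from $m$ fresh Gaussian vectors as in Algorithm 1. For every fixed tensor $Z$,
$$\mathbb E\|Z[\hat u-u]\|^2\le\frac2m\|Z\|^2,\qquad \mathbb E\|Z[\hat u]\|^2\le\|Z[u]\|^2+\frac2m\|Z\|^2 .$$

*Proof.* The vector $\sqrt{\pi/2}\,\operatorname{sign}\langle\xi,u\rangle\,\xi$ has mean $u$ and second moment matrix $(\pi/2)I$. Hence $\hat u$ has mean $u$ and covariance at most $(2/m)I$. Both bounds follow. $\square$

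**Lemma 5.2.** Fix $W$ and $x$, and run Algorithm 1 with $m\ge3j$. Then $U=u_1\otimes\dots\otimes u_j$ satisfies
$$\mathbb E\langle W_x,U\rangle\le\Big(\frac3m\Big)^{j/2}\|W\|+\frac{2j}{\sqrt m}\|W_x\|.$$

*Proof.* Condition on the Gaussian vectors of the rounds before $i$. This fixes $W^{(i-1)}$ and $u_i$. Since $u_i\perp V_i$, we have $\|W^{(i-1)}[u_i]\|^2\le\|W^{(i-1)}\|^2/m$. By Lemma 5.1, the conditional expectation of $\|W^{(i)}\|^2$ is at most $(3/m)\|W^{(i-1)}\|^2$. Therefore
$$\mathbb E\|W^{(j)}\|\le(3/m)^{j/2}\|W\|.\tag{5.1}$$

Let $T_0=W_x$ and $T_i=T_{i-1}[\hat u_i]$. The scalar $T_j$ is the contraction of $W^{(j)}$ with $x$ in every slot, so $|T_j|\le\|W^{(j)}\|$. The second bound of Lemma 5.1 gives
$$\mathbb E\|T_i\|^2\le(1+2/m)^i\|W_x\|^2\le2\|W_x\|^2 .$$
The first bound then gives
$$\mathbb E\|T_{i-1}[\hat u_i-u_i]\|\le\frac2{\sqrt m}\|W_x\|.\tag{5.2}$$

Replacing the vectors one at a time, we obtain
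$$T_j-\langle W_x,U\rangle=\sum_{i=1}^j\big\langle T_{i-1}[\hat u_i-u_i],\;u_{i+1}\otimes\dots\otimes u_j\big\rangle .$$
The vectors $u_{i+1},\dots,u_j$ depend on $\hat u_i$, but they are unit vectors. So the $i$-th term is always bounded in absolute value by the norm in (5.2). Taking expectations and using (5.1) proves the lemma. $\square$

### 5.2 Proof of Theorem 3.1

Set
$$m=\Big\lceil\frac{27(\tau^2k)^{1/j}}{\delta^2}+\frac{36j^2\tau^2}{\delta^{2j}}\Big\rceil,\qquad N=\Big\lceil\frac{36\tau^2k}{\delta^{2j}}\Big\rceil,\qquad\kappa=\frac{2j}{\sqrt m}\le1 .$$
If $m\ge d$, we encode $x$ directly by Lemma B.2. Otherwise we train as follows.

---

**Algorithm 2: learning the tensor**

Set $W_1=0$. For $t=1,\dots,N$:

1. Draw $x_t\sim\mathcal D$ and a fresh collection $\Xi_t$ of Gaussian vectors. Encode $x_t$ by Algorithm 1 with $(W_t,\Xi_t)$, and record $U_t=u_1\otimes\dots\otimes u_j$.
2. Define $f_t(W)=\kappa\|W_{x_t}\|-\langle W_{x_t},U_t\rangle$, with $U_t$ held fixed.
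3. Take a subgradient step on $f_t$ with step size $\Lambda/(2\sqrt N)$, and project onto $\{\|W\|\le\Lambda\}$ to get $W_{t+1}$.

Return $(W_t,\Xi_t)$ for a uniformly random $t\le N$.

---

Let $r_t$ be the value of $\min_i\Delta_i$ in step $t$. Each $f_t$ is convex and $2$-Lipschitz, and $\|R\|\le\Lambda$. By Lemma B.1,
$$\sum_tf_t(W_t)\le\sum_tf_t(R)+2\Lambda\sqrt N .$$
Lemma 5.2, applied conditionally on $W_t$ and $x_t$, gives
$$\mathbb Ef_t(W_t)\ge-\Lambda(3/m)^{j/2}.$$
Since $\langle u_i,x_t\rangle=\Delta_i\ge r_t$, the bounds (2.1) give
$$f_t(R)\le\kappa\tau+e(x_t)-r_t^{\,j}.$$
Together these three inequalities yield
$$\frac1N\sum_t\mathbb E\,r_t^{\,j}\le\varepsilon+\kappa\tau+\Lambda\Big(\frac3m\Big)^{j/2}+\frac{2\Lambda}{\sqrt N}\le\varepsilon+\delta^j ,$$
because each of the last three terms is at most $\delta^j/3$.

The pair $(W_t,\Xi_t)$ is independent of $x_t$. So the left side equals $\mathbb E(\min_i\Delta_i)^j$ for the returned code on a fresh example. By Jensen's inequality,
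$$\mathbb E\min_i\Delta_i\le(\varepsilon+\delta^j)^{1/j}\le\varepsilon^{1/j}+\delta .$$
Rounding adds at most $\delta$. All tensors have at most $d^{2s}$ entries, which gives the running time. $\square$

### 5.3 Proofs of Theorem 3.2 and Corollary 3.3

**Lemma 5.3.** Let $x$ be a random unit vector whose restriction to $n$ fixed coordinates is $\rho\sigma/\sqrt n$, with $\sigma$ uniform in $\{\pm1\}^n$. For every fixed $g:\{0,1\}^b\to\mathbb R^d$,
$$\mathbb E\min\Big\{1,\ \min_{y,\pm}\|x\pm g(y)\|\Big\}\ge\rho\left(1-\sqrt{2(b+1)/n}\right).$$

*Proof.* Choose a unit vector $w_y\in\mathbb R^n$ whose span contains the restriction of $g(y)$ to these coordinates. Then
$$\|x\pm g(y)\|\ge\rho\sqrt{1-\langle\sigma,w_y\rangle^2/n}\ge\rho\big(1-|\langle\sigma,w_y\rangle|/\sqrt n\big),$$
and the last expression is at most $1$. The $2^{b+1}$ variables $\pm\langle\sigma,w_y\rangle$ are $1$-subgaussian, so their maximum has expectation at most $\sqrt{2(b+1)\ln2}$. $\square$

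*Proof of Theorem 3.2.* Let $e_0,e_1,\dots,e_n$ be standard basis vectors, and identify $\mathbb R^n$ with the span of the last $n$. With $\rho=\rho_j$, take
$$x=\sqrt{1-\rho^2}\,e_0+\rho u,\qquad u=\sigma/\sqrt n .$$
Lemma 5.3 gives the error bound, so it remains to check regularity.

Identify symmetric tensors with forms of degree $s$. Let $R$ be the orthogonal projection onto the span of the monomials in $e_0,\dots,e_n$ that have degree at most $j$ in $e_1,\dots,e_n$. Its rank is $\binom{n+j}j\le k$.

Expand $x^{\otimes s}$ into $2^s$ orthogonal terms, according to which slots contain $u$. The map $R$ removes exactly the terms with more than $j$ copies of $u$. By a union bound,
$$e(x)^2\le\|Rx^{\otimes s}-x^{\otimes s}\|^2=\Pr[\operatorname{Bin}(s,\rho^2)>j]\le\binom s{j+1}\rho^{2j+2}\le\varepsilon^2 .$$

For the last claim, let $s=2$ and use instead
$$R(Z)=\frac{e_0^\top Ze_0}{1-\rho^2}\,e_0e_0^\top .\tag{5.3}$$
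This map has rank one and operator norm $1/(1-\rho^2)$. The matrix $R(xx^\top)-xx^\top=e_0e_0^\top-xx^\top$ has nonzero eigenvalues $\pm\rho$. So we may take $\rho=\varepsilon$. $\square$

*Proof of Corollary 3.3.* For the upper bounds, use Theorem 3.1 with $\delta=(\Delta-\varepsilon^{1/j})/2$, or Lemma B.2 in the last case.

For the lower bounds, Theorem 3.2 shows that error $\Delta<\rho_j$ requires
$$b\ge \tfrac n2(1-\Delta/\rho_j)^2-1.$$
Since $\binom{n+j}j\le(n+1)^j$, we may take $n=\lfloor k^{1/j}\rfloor-1$ when $j\ge1$. When $j=0$ we take $n=d-1$. For $j<s$ we have $\rho_j\ge\varepsilon^{1/(j+1)}/\sqrt s$. For $s=2$ we have $\rho_1=\sqrt\varepsilon$, and we may take $\rho_0=\varepsilon$ because $1/(1-\varepsilon^2)\le4/3$. $\square$

## 6 Analysis of the hard distribution

### 6.1 The data

Let $q$ be the largest power of two that is at most $d^{\gamma/(8c+8)}$. Put
$$\lambda=q,\qquad n=\lceil d^{1-\gamma/2}\rceil,\qquad p=\min\{\lfloor(k-1)/2\rfloor,\log_2q\}.$$
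Since $p\to\infty$, the number $q^p$ is superpolynomial in $d$.

A *seed* is an element $a\in\mathbb Z_q^p$. For large $d$, a pair $(a,i)$ with $i\le n$ fits in $\lambda$ bits, and we set $\sigma_i(a)=(-1)^{F_K(a,i)}$.

Consider a complex space with orthonormal basis $e_{i,w,r}$, where $0\le i\le n+p$, $1\le w\le5$ and $r\in\mathbb Z_q$. We call the span of the vectors with a given $i$ a *block*. With $\alpha=\sqrt{1-\rho^2}$ and $\beta=\rho/\sqrt{n+p}$, define the unit vectors
$$\psi=\alpha e_{0,1,0}+\beta\sum_{i=1}^{n+p}e_{i,1,0},$$
$$x(a)=\alpha e_{0,1,0}+\beta\sum_{i=1}^n\sigma_i(a)\,e_{i,1,0}+\beta\sum_{l=1}^pe_{n+l,1,a_l}.$$

Identify this space with $\mathbb R^D$, where $D=10q(n+p+1)$, and embed it in $\mathbb R^d$ by adding zero coordinates. Let $\mathcal D_K$ be the law of $x(a)$ for a uniform seed. The map (5.3), with $e_0=e_{0,1,0}$, shows that every $\mathcal D_K$ satisfies part (a) of Theorem 4.2.

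The code of $x(a)$ will be
$$y(a)=\Big(1,\ \big(\cos(2\pi a_l/q),\ \sin(2\pi a_l/q)\big)_{l\le p}\Big)\in\mathbb R^{2p+1}.$$
This is a linear function of $x\otimes x$ on the support. Indeed, $1=x_{0,1,0}^2/\alpha^2$, and every function $\phi$ on $\mathbb Z_q$ satisfies
$$\phi(a_l)=\frac1{\alpha\beta}\sum_r\phi(r)\,x_{0,1,0}\,x_{n+l,1,r}.$$

### 6.2 Computing the data by linear gates

A *gate* is a matrix $G(a)$ that is unitary for every seed $a$, and whose entries are linear functions of $y(a)$. Constant unitary matrices are gates. So are inverses and direct sums of gates.

We use the following form of Barrington's theorem [Bar89]. A Boolean function with a fan-in-two circuit of depth $h$ is computed by at most $4^h$ instructions. Each instruction reads one input bit and accordingly selects a permutation of $\{1,\dots,5\}$. The product of the selected permutations is the identity when the value is $0$, and a fixed $5$-cycle when the value is $1$.

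**Lemma 6.1.** For every key there are $T=O(q^{2c+1})$ gates such that $x(a)=G_T(a)\cdots G_1(a)\psi$ for all $a$.

*Proof.* We treat each block separately, pad with identity gates, and take direct sums. Block $0$ needs no gates.

Let $S_l$ be the shift $r\mapsto r+a_l$ of the last index, and let $\omega=\exp(2\pi\sqrt{-1}/q)$. In the Fourier basis, $S_l$ equals
$$\operatorname{diag}(\omega^{a_lr})_{r=0}^{q-1}=\prod_{t=1}^{q-1}\operatorname{diag}\big(\omega^{a_l\mathbf 1[r\ge t]}\big)_{r=0}^{q-1}.$$
Hence $S_l$ is a product of $q+1$ gates. Applying it handles block $n+l$.

For a block $1\le i\le n$, take Barrington's program for $F_K(\cdot,i)$, which has at most $q^{2c}$ instructions. Each instruction applies a permutation $\pi_{a_l}$ that depends on a single coordinate of the seed. Let $C$ be the constant gate $(w,r)\mapsto(\pi_r(w),r)$. Then $S_l^{-1}CS_l$ sends $(w,0)$ to $(\pi_{a_l}(w),0)$, using $2q+3$ gates.

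Run the program in this way, negate all coordinates with $w\ne1$, and run the inverse of the program. A $5$-cycle moves the point $1$, so the result sends $e_{i,1,0}$ to $\sigma_i(a)e_{i,1,0}$. $\square$

### 6.3 From gates to a top eigenvector

**Lemma 6.2.** Every $\mathcal D_K$ satisfies part (b) of Theorem 4.2.

*Proof.* Regard the gates as orthogonal matrices on $\mathbb R^D$. We use coordinates $v=(v_0,v_1,\dots,v_T,z)$, where $v_0\in\mathbb R$, the other parts lie in $\mathbb R^D$, and the data occupies the part $z$. Their number is
$$1+(T+1)D=O(q^{2c+2}n)=O(d^{1-\gamma/4}),$$
which is at most $d$ for large $d$.

Put $\theta=\eta/\sqrt{T+1}$, and define a symmetric matrix $Q_a$ by
$$v^\top Q_av=\|v_1-v_0G_1(a)\psi\|^2+\sum_{t=2}^T\|v_t-G_t(a)v_{t-1}\|^2+\|\theta z-v_T\|^2 .$$
Since the gates are orthogonal, they appear only in the cross terms of the expansion. Thus $Q_a$ is a linear function of $y(a)$. Each part of $v$ occurs in at most two squares, so $0\preceq Q_a\preceq4I$.

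By Lemma 6.1, the kernel of $Q_a$ is spanned by the vector with
$$v_0=\theta,\qquad v_t=\theta\,G_t(a)\cdots G_1(a)\psi,\qquad z=x(a).$$
This vector has squared norm $1+\eta^2$. After normalization, its squared distance from the data point is $2-2/\sqrt{1+\eta^2}\le\eta^2$.

To bound the gap, suppose $v_0=0$. By the triangle inequality and Cauchy–Schwarz, each of $\|v_t\|^2$ and $\theta^2\|z\|^2$ is at most $(T+1)\,v^\top Q_av$. Hence
$$\|v\|^2\le(T+\theta^{-2})(T+1)\,v^\top Q_av\le\frac{2(T+1)^2}{\eta^2}\,v^\top Q_av .$$
This holds on a hyperplane. By Courant–Fischer, the second smallest eigenvalue of $Q_a$ is at least $\eta^2/(2(T+1)^2)$.

Let the decoder's matrix be $I-Q_a/4$, extended by zero on unused coordinates. It is linear in $y(a)$ and positive semidefinite. Its top eigenvalue is $1$, with the kernel vector above as eigenvector. Its eigengap is at least $\eta^2/(8(T+1)^2)\ge\eta^2d^{-\gamma}$ for large $d$. The length of the autoencoder is $2p+1\le k$. $\square$

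### 6.4 Proof of Theorem 4.2

It remains to prove part (c). Given an oracle in place of $F_K$, we can sample from the corresponding distribution to any polynomial precision. Run the learner on such samples, apply its code to one more sample $x$, and accept with probability
$$\min\big\{1,\ \min_\pm\|x\pm g(h(x))\|\big\},$$
up to an $o(1)$ rounding error. This test has size $\operatorname{poly}(d)=\operatorname{poly}(\lambda)$.

Suppose the oracle is a random function. With probability $1-\operatorname{poly}(d)/q^p=1-o(1)$, the last seed differs from all training seeds. In that case its $n$ signs are uniform, and independent of the decoder and its coins. By Lemma 5.3, the acceptance probability is at least
$$\rho\sqrt{\frac n{n+p}}\left(1-\sqrt{\frac{2(d^{1-\gamma}+1)}n}\right)-o(1)=\rho-o(1).$$

By Assumption 4.1, the same bound holds when the oracle is $F_K$ with a random key. So the learner has error at least $\rho-o(1)$ on some $\mathcal D_K$. $\square$

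## 7 Conclusions

For regular spectral autoencoders of degree two, the optimal exponent of $k$ is $1/2$ above error $\sqrt\varepsilon$, and $1$ between $\varepsilon$ and $\sqrt\varepsilon$. Efficient learners attain both. Below error $\varepsilon$ the length must grow with the dimension, and under Assumption 4.1 this remains so for efficient learners even when a very short autoencoder is nearly exact.

Some questions remain. For $s\ge3$, we locate the intermediate thresholds only up to a factor $\sqrt s$. We have not determined the best dependence on $\delta$ and $\tau$. Finally, our hard distributions are reconstructed with arbitrarily small but positive error, so the case of exactly zero error without regularity is open.

## A Proof of Theorem 3.4

The decoder recovers the missing coordinates by a fixed-point iteration, as in the classical Lyapunov–Schmidt reduction.

Take $j=1$. Apply Lemma B.1 to the $1$-Lipschitz functions $f_t(W)=\|W_{x_t}-x_t\|$, with $N=\lceil\Lambda^2/\delta^2\rceil$ examples. By (2.1), $\mathbb Ef_t(R)\le\varepsilon$. So a uniformly random iterate $W$ satisfies $\|W\|\le\Lambda$ and, on a fresh example,
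$$\mathbb E\|W_x-x\|\le\varepsilon+\delta .$$

Let $P$ project onto the left singular vectors of $W$ with singular value above $1/(4s)$. Its rank is at most $16s^2\tau^2k$. For $z$ in the unit ball,
$$\|(I-P)(W_z-W_x)\|\le\frac1{4s}\big\|z^{\otimes(2s-1)}-x^{\otimes(2s-1)}\big\|\le\frac12\|z-x\|.$$

The encoder uses Lemma B.2 to send $y$ with $\|y-Px\|\le\delta$. The decoder starts at $z_0=0$, and lets $z_{t+1}$ be the projection of $y+(I-P)W_{z_t}$ onto the unit ball. Then
$$\|z_{t+1}-x\|\le\delta+\tfrac12\|z_t-x\|+\|W_x-x\|.$$
After $\lceil\log_2(1/\delta)\rceil$ steps the error is at most $3\delta+2\|W_x-x\|$. Its expectation is at most $2\varepsilon+5\delta$. $\square$

## B Toolbox

**Lemma B.1** ([Zin03]). Let $f_1,\dots,f_N$ be convex $L$-Lipschitz functions on a Euclidean space, possibly chosen adaptively. Run projected subgradient descent on the ball of radius $\Lambda$, starting from $W_1=0$, with step size $\nu=\Lambda/(L\sqrt N)$. Then every $R$ in the ball satisfies
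$$\sum_t\big(f_t(W_t)-f_t(R)\big)\le L\Lambda\sqrt N .$$

*Proof.* Convexity and the nonexpansiveness of projection give
$$2\nu\big(f_t(W_t)-f_t(R)\big)\le\|W_t-R\|^2-\|W_{t+1}-R\|^2+\nu^2L^2 .$$
Sum over $t$. $\square$

**Lemma B.2.** For $0<\delta<1$, a vector in the unit ball of $\mathbb R^m$ can be encoded to Euclidean accuracy $\delta$ with $O(m\log(2/\delta))$ bits, in polynomial time.

*Proof.* Round each coordinate towards zero to a multiple $z_i\delta/\sqrt m$, with $z_i\in\mathbb Z$. The error is at most $\delta$, and $\sum_i|z_i|\le m/\delta$. Write each $z_i$ in a prefix code with $O(\log(2+|z_i|))$ bits. By concavity of the logarithm, the total is $O(m\log(2/\delta))$. Pad to a fixed length. $\square$
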